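# A Tight √N Price of Anarchy for Block Size Design in Uniform Blockchain Order Books

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blockchain-based order book (BBOB), traders attach fees to their orders, and selfish miners choose the matching that earns the most fees. Liu and Duan proposed limiting the block size and reported a price of anarchy (PoA) of 1 for unit-quantity trading. We determine what a block size can guarantee once other equilibria are taken into account. We consider $N$ unit buyers and $N$ unit sellers with independent uniform values and costs, a positive delay cost, a fine fee unit, and uniformly random tie breaking. We count only equilibria that fill the first block as far as the market allows and in which no fee exceeds $\kappa$ times the trader's best possible surplus, for any fixed $\kappa>1$. Every block size rule, even one that sees the realized market, has PoA $\Omega(\sqrt N)$. An unlimited block already has PoA $O(\sqrt N)$. We then classify the limit efficiencies at the proposed block size, for delay cost at least $1/4$ and for pure profiles with vanishing regret, no overbidding, and a uniquely determined single block of trades. They form exactly the set $[0,2/3]\cup\{1\}$.

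## I. Introduction

### A. Motivations

A BBOB leaves the matching of orders to miners, who are paid per transaction. A miner therefore prefers two barely profitable trades to one very profitable trade. Liu and Duan [1] modeled this conflict and showed that it can destroy almost all social welfare. Their adjustable block size (ABS) mechanism limits each block to about the efficient number of trades, so that fee competition can screen out the weak traders. For unit quantities, they state a PoA of 1 under complete information, and a limiting PoA of 1 when the designer knows only the distributions [1, Theorems 3 and 4].

Those statements come from evaluating one fee profile, in which the strongest traders outbid the rest. The PoA, however, concerns the worst equilibrium. Under a fee-maximizing miner, a strong trader who enters may be given a very poor partner, and so may have no reason to outbid anyone.

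**Key Question 1:** *What is the best PoA that any choice of block size can achieve?*

We answer it for the textbook market with uniform values and costs. Up to a constant factor, the designer can do no better than leave the block unlimited. Good and bad equilibria coexist in this market, which raises a second question.

**Key Question 2:** *Which welfare levels can arise under ABS, and can the designer tell which one has arisen?*

The closest earlier work is [1], and our construction builds on its two-buyer, two-seller example of mismatching. Niu and Parsons [2] studied volume-maximizing matching and measured its efficiency loss by simulation. Gode and Sunder [3] analyzed the loss caused by extramarginal traders. Neither has strategic fees. Roughgarden [4] studied fee mechanisms in which a user's value does not depend on a partner. More recently, Capponi *et al.* [5] showed that paid priority distorts participation in decentralized exchanges, and Wang *et al.* [6] studied block size as a tool against spam. We know of no earlier lower bound that covers every block size in the BBOB game. We borrow two standard ideas: the lattice-path description of matchings on a line (see, e.g., [7]) and the no-overbidding restriction from the PoA analysis of auctions [8].

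### B. Contributions

We work in the multi-block game of [1], with unit quantities and uniform tie breaking. The main difficulty is that each trader's surplus depends on the whole selected set, which changes when anyone deviates.

- *A new family of equilibria.* Pending orders that never execute can keep the strongest traders out of a full block (Proposition 1).
- *A tight bound over all block sizes.* In the balanced uniform market, with positive delay cost and a fine fee unit, the best PoA over admissible equilibria (Definition 1) is $\Theta(\sqrt N)$ (Theorem 1). For all but the largest block sizes, the lower bound is witnessed by an exact pure equilibrium. A corresponding lower bound holds for nearly uniform markets (Corollary 1).
- *All limit efficiencies.* For large uniform markets, delay cost at least $1/4$, and block sizes $aN$ with $1/2\le a<1$, we find every limit efficiency of asymptotic equilibria (Definition 2, Theorem 2). Under ABS and without overbidding, each limit is either efficient or loses at least one third of the optimum. Miner revenue reveals which case holds (Corollary 2).

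Section II gives the model. Sections III and IV answer the two questions, Section V concludes, and Section VI contains the proofs.

## II. System Model and Problem Formulation

### A. Decision Models of Traders and Miners

There are $N$ buyers with values $R_1<\dots<R_N$ and $N$ sellers with costs $C_1<\dots<C_N$. Each trades one unit. These $2N$ distinct numbers in $[0,1]$ are the traders' *positions*, and all traders know them. Unlike [1], we index both sides in increasing order. A buyer at $R$ and a seller at $C$ are *compatible* if $R>C$, and their *gap* is $R-C$.

The designer first picks a block size of $A$ pairs.

In Stage I, each trader posts a fee in $\{0,\epsilon,2\epsilon,\dots\}$. Orders with a positive fee become *pending*. Miners reject the others.

In Stage II, $T\ge1$ blocks are mined. Our results hold for every $T$. A set of pending orders is *feasible* if it can be split into at most $A$ compatible pairs. Each block's miner selects a feasible set of maximum total fee. Ties are broken at random in [1]. We take this to mean a uniformly random optimal set, followed by a uniformly random compatible pairing of that set.

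Pairs trade at the mid price. A trader who posts $f$ and is matched in block $\ell$ receives
$$\tfrac12(\text{gap})-f-(\ell-1)d,$$
where $d$ is the delay cost. An unmatched trader receives zero. Fees are transfers, so the social welfare $sw$ is the total gap minus the total delay cost.

Let $S(t)$ and $B(t)$ count the sellers and buyers at or below $t$. The social optimum is
$$sw^{\rm opt}=\int_0^1\min\{S(t),N-B(t)\}\,dt.$$
In the *uniform market*, all positions are independent and uniform on $[0,1]$. There $sw^{\rm opt}\sim N/4$, and both versions of ABS choose $A\sim N/2$.

The game is unchanged if we reflect positions and exchange buyers with sellers. We call this the *mirror* symmetry.

### B. Equilibria and PoA

A trader's *best surplus* is half its largest gap with a compatible trader, or zero if there is none. A fee is *$\kappa$-conservative* if it is at most $\kappa$ times the best surplus. Thus $\kappa=1$ means no overbidding. Let $V$ be the size of a maximum matching in the whole market.

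Posting no fees at all is always an equilibrium, so the unrestricted PoA is trivially infinite. We exclude such outcomes.

**Definition 1.** A pure or mixed Nash equilibrium of Stage I is *admissible* if, with probability one, all fees are $\kappa$-conservative and block 1 contains $\min\{A,V\}$ pairs.

Let $\underline{sw}(A)$ be the infimum of expected welfare over admissible equilibria, or zero if there is none. A *block size rule* maps the realized market to a block size. Its PoA is
$$\mathrm{PoA}=\frac{\mathbb E[sw^{\rm opt}]}{\mathbb E[\underline{sw}(A)]}.$$

The *regret* of a pure profile is the largest expected gain from a unilateral deviation. A pure strategy Nash equilibrium (PSNE) has regret zero.

## III. Game Theoretic Analysis for a Tight PoA

### A. Stage II: Expected Gaps

For a selected set, let the *height* $h(t)$ be the number of its sellers at or below $t$ minus the number of its buyers at or below $t$. A set with equally many buyers and sellers can be paired exactly when $h\ge0$. Every pairing then has $h(t)$ pairs with $C\le t<R$, so its total gap is $\int h$.

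Draw a uniform pairing, and then a uniform pair among those straddling $t$. Define
$$m(t)=\mathbb E[t-C],\qquad r(t)=\mathbb E[R-t].$$
At a buyer's position, read $m$ as its left limit. At a seller's position, read $r$ as its right limit.

**Lemma 1.** *A selected buyer at $t$ has expected gap $m(t)$, and*
$$m(t)=\int_0^t\ \prod_{\text{selected sellers }c\in(w,t]}\Big(1-\frac1{h(c)}\Big)\,dw. \tag{1}$$
*The mirror statement holds for sellers and $r$.*

Thus, while $h>0$, the function $m$ rises with slope 1 and drops by $m(c-)/h(c)$ at each selected seller $c$.

### B. Stage I: Window Equilibria

Choose $A$ consecutive sellers $C_i,\dots,C_{i+A-1}$ and $A$ consecutive buyers $R_j,\dots,R_{j+A-1}$ as *winners*. All other traders are *losers*. Write
$$u=C_i,\qquad y=C_{i+A-1},\qquad x=R_j,\qquad v=R_{j+A-1}.$$
We call $[u,v]$ the *window*, and compute $h,m,r$ from the winners. For numbers $p,q\ge4\epsilon$ and a real margin $\gamma$, consider three conditions.

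- **(W1)** The winners can be paired, and $h\ge1$ on $[u,v)$. We have $m\ge p+\gamma$ at winning buyers and $m\le p-\gamma$ at losing buyers in the window. The same holds for sellers with $r$ and $q$.
- **(W2)** The window contains a losing buyer within $2d$ of $u$ and a losing seller within $2d$ of $v$, and these two are incompatible. We call them the *rivals*.
- **(W3)** Some buyers below $u$ and some sellers above $v$ are designated *guards*. Each seller below $u$ has a guard buyer above it within distance $\min\{q-\gamma,2d\}$. Each buyer above $v$ has a guard seller below it within distance $\min\{p-\gamma,2d\}$.

Let $\phi$ and $\chi$ be $p/2$ and $q/2$ rounded up to multiples of $\epsilon$. The *window profile* assigns the following fees.

| Role | Buyer's fee | Seller's fee |
|---|---|---|
| Winner | $\phi$ | $\chi$ |
| Rival | $\phi-\epsilon$ | $\chi-\epsilon$ |
| $k$-th guard, counted outward from the window | $\phi+k\epsilon$ | $\chi+k\epsilon$ |
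| Anyone else | $0$ | $0$ |

**Proposition 1.** *Under (W1)–(W3), the winners are the first miner's unique optimal set, and no compatible pair remains pending afterwards. The window profile has regret at most $\max\{0,N\epsilon-\gamma/2\}$. In particular, it is a PSNE if $\gamma\ge2N\epsilon$.*

The rivals hold up the winners' fees, as the unmatched traders do in [1]. The guards are the new element. If a very cheap seller enters, the miner pairs it with the nearest guard above it, who pays slightly more than a winning buyer. The seller's low cost then earns it too little to cover the entry fee.

### C. PoA of Every Block Size

**Theorem 1.** *Fix $d>0$ and $\kappa>1$. Consider the uniform market with $\epsilon\le N^{-5}$ and $N$ large.*

1. *There is a random variable $D$ with $\mathbb E D=O(\sqrt N)$ for which the following holds with probability $1-O(1/N)$. For every $A\le N-7D$, some admissible PSNE has welfare at most $2D$. For every larger $A$, every admissible equilibrium has welfare at most $9D$.*
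2. *Every block size rule has $\mathrm{PoA}=\Omega(\sqrt N)$.*
3. *The unlimited block $A=N$ has $\mathrm{PoA}\le(2/\sqrt\pi+o(1))\sqrt N$.*

The equilibria in part 1 fill the block from one price range. Almost everyone in that range trades, with a partner at expected distance of order $N^{-1/2}$. At the ABS block size, the miner executes about the efficient number of trades but realizes only an $O(N^{-1/2})$ fraction of the optimal welfare.

**Corollary 1.** *Keep the assumptions on $d$, $\kappa$ and $\epsilon$. Let values and costs be drawn independently from two densities on $[0,1]$ that lie between $3/4$ and $5/4$ and whose CDFs are within $\zeta$ of the uniform CDF. Every block size rule then has $\mathrm{PoA}=\Omega\big(1/(\zeta+N^{-1/2})\big)$.*

*Theorem 1 answers Key Question 1: in the uniform market, the best admissible PoA is $\Theta(\sqrt N)$, and an unlimited block attains this order.* In particular, Theorems 3 and 4 of [1] do not hold as guarantees for the worst equilibrium.

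## IV. All Limit Efficiencies under the ABS Mechanism

We now classify large-market outcomes. We allow vanishing regret, so that the answer does not depend on the spacing of a few marginal traders.

**Definition 2.** An *asymptotic equilibrium* is a sequence of $\kappa$-conservative pure profiles whose regret tends to zero. In each profile, the first miner must have a unique optimal set, and no compatible pair may remain pending afterwards.

**Theorem 2.** *Fix $\kappa\ge1$, $d\ge1/4$ and $a\in[1/2,1)$. Take any sequence of markets in which the empirical distributions of values and of costs both converge to the uniform distribution. Let $A/N\to a$ and $N\epsilon\to0$. The limit points of $sw/sw^{\rm opt}$ over all asymptotic equilibria form exactly the set*
$$4a(1-a)\cdot\Big(\Big[0,\frac{2\kappa}{2\kappa+1}\Big]\cup\{1\}\Big).$$
*For ABS without overbidding ($a=1/2$, $\kappa=1$), this set is $[0,2/3]\cup\{1\}$.*

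The proof shows that an outcome with positive limit efficiency splits into self-contained price ranges, which we call cells. All cells charge the same fee. The best outcome has one cell covering the whole market. Any other outcome needs a second cell or an uncovered end, and either one takes up a range of prices at least proportional to the fee. This forces a jump in efficiency.

**Corollary 2.** *In Theorem 2, take $a=1/2$ and $\kappa=1$. If miner revenue satisfies $\liminf(\text{revenue}/N)>1/12$, then $sw/sw^{\rm opt}\to1$ and $\text{revenue}/N\to1/8$. The constant $1/12$ cannot be lowered.*

*These results answer Key Question 2 for asymptotic equilibria. ABS permits an efficient outcome and a continuum of inefficient ones, and on-chain revenue separates the two cases.*

## V. Conclusion

In the balanced uniform market, block size design cannot improve the order of the admissible PoA below $\sqrt N$, even with complete information. ABS makes efficiency possible there, but does not ensure it.

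The lower bound concerns the worst Nash equilibrium. Guards would usually lose money if their orders executed, so we do not claim that window equilibria survive trembling-hand refinements. Our exact construction also needs $\kappa>1$. For $\kappa=1$, we prove unbounded loss only with vanishing regret. Tight bounds for general distributions and unbalanced markets remain open.

## VI. Model Analysis

### A. Stage II Analysis

**Proof of Lemma 1.** Scan the selected traders from left to right. Let each buyer take a uniformly random *open* seller, meaning one already scanned and not yet taken. The number of choices at each step is a height, which does not depend on earlier choices. So this procedure generates a uniform pairing, and a buyer at $t$ has expected gap $m(t)$.

Fix $w$, and track the probability that a uniformly random open seller lies at or below $w$. A buyer leaves this probability unchanged. A seller at $c>w$ multiplies it by $1-1/h(c)$, which is zero if no seller was open before. Integrating over $w$ gives (1). ∎

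### B. Stage I Analysis

**Proof of Proposition 1.** No guard is compatible with any pending order, and the rivals pay less than the winners. So the winners are the unique optimal set. The rivals are incompatible, so nothing trades later.

We use two observations. First, a losing buyer in the window lies below all winning buyers. It can replace any one of them, because this lowers $h$ by one on part of $[u,v)$. Second, a deviating buyer in the window who misses block 1 can later trade only with the rival seller. By (W2), this gives at most zero.

By mirror symmetry, four kinds of deviator remain.

*A winning buyer.* Its payoff is $U\ge\gamma/2-\epsilon$. A higher fee leaves the selection unchanged. At fee $\phi-\epsilon$ there are exactly two optimal sets, one containing it and one containing the rival buyer, so it gets at most $(U+\epsilon)/2$. At any lower fee it misses block 1. Its gain is therefore at most $\max\{0,\epsilon-U\}\le\max\{0,2\epsilon-\gamma/2\}$. Note that (W2) implies $N\ge2$.

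*A losing buyer at $t$ in the window.* With a fee below $\phi$, it misses block 1. With a fee of at least $\phi$, any optimal set containing it consists of it, all winning sellers, and $A-1$ winning buyers. The selected traders below $t$ are unchanged, so its expected gap is $m(t)$. Its payoff when selected is at most $(p-\gamma)/2-\phi\le-\gamma/2$.

*A buyer below $u$.* No pending seller is compatible with it, so it gets zero at every fee.

*A seller below $u$ who posts $f>0$.* It is the only pending seller below $u$, so a feasible set contains at most one guard. A set containing it and no guard earns at most $f+\phi+(A-1)(\phi+\chi)$. With a compatible guard of fee $f_G>\phi$, the miner can earn $f+f_G+(A-1)(\phi+\chi)$, by dropping one pair of winners.

Hence, if this seller is selected, it is paired with the compatible guard of highest fee. That is the nearest guard above it. Selection requires $f+f_G\ge\phi+\chi$, so $f\ge\chi-N\epsilon$. By (W3), its payoff is at most $N\epsilon-\gamma/2$. If it is not selected, block 1 consists of the winners. A second block, if there is one, pairs it with the same guard, and (W3) bounds that payoff by zero. ∎

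### C. PoA Analysis

We prove the lower bound for the densities of Corollary 1. The uniform market is the case $\zeta=0$. Until Step 5, multiply all positions, fees and payoffs by $N$. Positions then lie in $[0,N]$, the delay cost is $dN$, and the fee unit is at most $N^{-4}$.

Call a buyer *regular* if, for every $t>0$, each of the two intervals of length $t$ with an endpoint at its position contains at most $1.5t$ sellers.

**Lemma 2.** *With probability $1-O(1/N)$, the following holds for all positive integers $A,j_0$ with $j_0+\sqrt N+A\le N$. There is an index $j\in[j_0,j_0+\sqrt N]$ such that*

1. *a seller lies between $R_{j+A-1}$ and $R_{j+A}$, and*
2. *if $A\ge2\sqrt N$, buyer $j$ is regular.*

*The mirror statement also holds.*

*Proof.* Let $\tau=\log^2N$ and $L=\lceil4\tau\rceil$. Apply Chernoff bounds to the intervals with integer endpoints. With probability $1-O(1/N)$, every interval of length $t\ge\tau$ then contains at most $1.5t$ traders of each side. So regularity needs checking only for $t\le\tau$. Condition on buyer positions that satisfy this bound, and fix $A$ and $j_0$.

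Among any $L$ consecutive candidate indices, one has $R_{j+A}-R_{j+A-1}\ge1/2$. Otherwise $L+1$ buyers would lie in an interval of length $L/2$. We can therefore choose $\Omega(\sqrt N/\tau)$ such indices, pairwise more than $L$ apart.

Buyers whose indices differ by more than $L$ are more than $2\tau$ apart. Hence, for $A\ge2\sqrt N$, the intervals $[R_j-\tau,R_j+\tau]$ and $(R_{j+A-1},R_{j+A})$ are all disjoint as $j$ ranges over the chosen indices. For smaller $A$, only the intervals of the second kind matter, and these are disjoint.

Temporarily replace the sellers by a Poisson process with the same intensity, which lies in $[3/4,5/4]$. The chosen indices now succeed independently. Each succeeds with probability bounded below by a positive constant. For regularity, this holds because a Poisson process of rate $5/4$ stays below the line $1.5t$ forever with positive probability: combine an empty initial interval with the strong law of large numbers.

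So all chosen indices fail with probability $e^{-\Omega(\sqrt N/\tau)}$. Conditioning on exactly $N$ sellers restores the original model and multiplies this bound by $O(\sqrt N)$. A union bound over $A$ and $j_0$ finishes the proof. ∎

**Proof of Theorem 1 and Corollary 1.** Put
$$\Delta=\sqrt N+\sup_t|S(t)-t|+\sup_t|B(t)-t|,\qquad D=\lceil M\Delta\rceil,$$
where $M$ is a sufficiently large constant depending on $\kappa$. The constants in the $O(\Delta)$ terms below do not depend on $M$.

The Dvoretzky–Kiefer–Wolfowitz inequality [9] says that the empirical CDF of $N$ samples is more than $s$ from the true CDF, in supremum norm, with probability at most $2e^{-2Ns^2}$. It gives $\mathbb ED=O(\sqrt N+\zeta N)$. Also, $|C_n-n|\le\Delta$ and $|R_n-n|\le\Delta$ for all $n$. Hence consecutive traders on one side are at most $3\Delta$ apart.

Work on the event that Lemma 2 holds and all positions are at least $N^{-2}$ apart. It has probability $1-O(1/N)$. Assume also that $D\le2dN$. In the uniform market, this fails with exponentially small probability.

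*Step 1: Large blocks.* Let $A>N-7D$. Pairing $C_n$ with $R_{n+\lceil2\Delta\rceil}$ shows that $V\ge N-7D$. So an admissible equilibrium leaves at most $7D$ sellers unmatched. Its welfare is at most
$$\sum_n(R_n-C_n)+7DN\le9DN,$$
which is $9D$ in the original units.

*Step 2: The window.* Let $A\le N-7D$. Use Lemma 2 to choose $j\in[3D,3D+\sqrt N]$, and its mirror to choose $i\in[2D,2D+\sqrt N]$. In particular, a buyer lies between $C_{i-1}$ and $C_i$, and a seller lies between $R_{j+A-1}$ and $R_{j+A}$.

Both $x-u$ and $v-y$ equal $D+O(\Delta)$. If $x<y$, then $h=D+O(\Delta)$ on $[x,y]$. Clearly $h\ge1$ on $[u,x)$ and on $[y,v)$. So $h\ge1$ throughout $[u,v)$. The total gap is $A(D+O(\Delta))\le2DN$, which is $2D$ in the original units.

No winning buyer lies below $x$, so $m(x)$ is the average distance from $x$ to the winning sellers below it. With the mirror calculation, this gives
$$m(x)=g_0+O(\Delta),\qquad r(y)=g_0+O(\Delta),\qquad g_0=D-\tfrac12\min\{A,D\}\in[D/2,D].$$

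*Step 3: Condition (W1).* We first show that every losing buyer at $t\in(u,x)$ satisfies
$$m(t)\le m(x)-0.1N^{-2}. \tag{2}$$
If $t\le u+D/4$, this follows from $m(t)\le t-u$. So let $t>u+D/4$.

If $A<2\sqrt N$, no winning seller lies above $t$, and $m(x)-m(t)=x-t$. Otherwise buyer $j$ is regular. Each winning seller $c\in(t,x)$ lowers $m$ by
$$\frac{m(c-)}{h(c)}=\frac{(c-u)/2+O(\Delta)}{(c-u)+O(\Delta)}\le0.6.$$
There are at most $1.5(x-t)$ such sellers, so $m(x)-m(t)\ge0.1(x-t)$. This proves (2).

Next we show that $m(t)\ge m(x)$ for $t\in(x,v]$. The function $m$ increases beyond $y$, so it suffices to treat $x<t\le y$. In that case buyer $j$ is regular, $m(x)\le0.51D$, and $h\ge0.99D$ on $[x,y]$. So each drop is at most $0.6$ while $m\le0.55D$.

If $m\le0.55D$ throughout $[x,t]$, regularity gives $m(t)\ge m(x)$. Otherwise, let $s$ be the supremum of the points of $[x,t]$ where $m>0.55D$. Then $m(s)\ge0.55D-1$, and $(s,t]$ contains at most $t-s+2\Delta$ sellers. Therefore
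$$m(t)\ge0.55D-1+(t-s)-0.6(t-s+2\Delta)>0.51D\ge m(x).$$

Together with the mirror argument, this proves (W1) for
$$\gamma=0.05N^{-2},\qquad p=m(x)-\gamma,\qquad q=r(y)-\gamma.$$

*Step 4: Rivals and guards.* Take as rivals the first buyer above $u$ and the last seller below $v$. They lie within $3\Delta$ of these endpoints, so (W2) holds.

Let $G=2g_0/(1+\kappa)$. Take as guards all buyers in $[G,u)$ and all sellers in $(v,N-G]$. Note that $G<D$, that $u=2D+O(\Delta)$, and that $v\le N-4D+O(\Delta)$. A buyer separates $C_{i-1}$ from $C_i$, so every seller below $u$ has a guard above it within $G+3\Delta$. The mirror statement holds above $v$. We also have
$$g_0-G=\kappa G-g_0=\frac{\kappa-1}{\kappa+1}\,g_0.$$
For large $M$, it follows that $G+3\Delta\le\min\{p-\gamma,\,q-\gamma,\,D\}$. Since $D\le2dN$, this gives (W3).

Every pending trader has best surplus at least $G/2-O(\Delta)$ and posts at most $g_0/2+O(\Delta)$. By the same identity, all fees are $\kappa$-conservative for large $M$. Finally, $\gamma\ge2N\cdot N^{-4}$. So Proposition 1 gives an admissible PSNE, which proves part 1.

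*Step 5: Expectations.* Return to the original units, in which welfare never exceeds $N$. If $D>2dN$, welfare is therefore at most $D/(2d)$. The other exceptional event contributes $O(1)$ in expectation. Hence
$$\mathbb E\big[\max_A\underline{sw}(A)\big]=O(\sqrt N+\zeta N).$$
Since $\mathbb E[sw^{\rm opt}]=\Omega(N)$, part 2 and Corollary 1 follow.

*Step 6: The unlimited block.* Let $A=N$ in the uniform market. With probability $1-O(N^{-3})$, all positions are at least $2\epsilon$ apart. Restrict each trader who has a compatible partner to positive fees no larger than its best surplus, and let the others post zero. This finite game has a mixed equilibrium by Nash's theorem.

In it, the first miner selects a maximum matching, because an augmenting path only adds paying traders. Nothing trades later. The fee $\epsilon$ guarantees a nonnegative payoff, while every excluded fee gives at most zero. So this is an admissible equilibrium of the full game.

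Now take any maximum matching and any $t$. Either all sellers at or below $t$ are matched, or all buyers above $t$ are matched. Both cases give $h(t)\ge S(t)-B(t)$. The central limit theorem and dominated convergence yield
$$\mathbb E[\underline{sw}(N)]\ge\int_0^1\mathbb E\big[(S(t)-B(t))^+\big]dt-o(1)\sim\int_0^1\sqrt{\frac{Nt(1-t)}{\pi}}\,dt=\frac{\sqrt{\pi N}}8 .$$
Part 3 follows because $\mathbb E[sw^{\rm opt}]\sim N/4$. ∎

### D. Limit Efficiency Analysis

**Proof of Theorem 2.** Steps 1–5 show that no other limit occurs. Step 6 constructs the stated limits.

Take an asymptotic equilibrium, and call the traders in block 1 winners. Pass to a subsequence along which the counting functions of winning sellers and winning buyers, divided by $N$, converge uniformly. The limits have densities $s(t),b(t)\in[0,1]$. Then $h/N\to H$, where $H'=s-b$, and the efficiency tends to $4\int H$. A *cell* is a maximal open interval on which $H>0$. If there is no cell, the efficiency tends to zero, so assume that one exists.

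*Step 1: Limits of the expected gaps.* On a cell $(z,z')$, the functions $m$ converge locally uniformly to
$$\bar m(t)=\int_z^t\exp\Big(-\int_w^t\frac sH\Big)dw.$$
Indeed, for $w>z$ the product in (1) converges to this exponential. Since $s\ge H'$, the exponential is at most $H(w)/H(t)$, which tends to zero as $w\downarrow z$. The product is nondecreasing in $w$, so the range $w\le z$ contributes nothing in the limit.

With the mirror limit $\bar r$, we have $0<\bar m\le t-z$ and $0<\bar r\le z'-t$. Almost everywhere,
$$\bar m'=1-\frac{s\bar m}H,\qquad \bar r'=-1+\frac{b\bar r}H. \tag{3}$$
Changing boundedly many selected traders does not affect these limits.

*Step 2: Fees and entry.* The first miner solves a circulation problem. Each pending seller has a unit-capacity arc from a source to its position. Each pending buyer has a unit-capacity arc from its position to a sink. These arcs earn the fees. Uncapacitated arcs lead from each position to the next higher one, and an arc of capacity $A$ returns from the sink to the source.

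Linear programming duality gives a number $\Lambda\ge0$ and a nonincreasing function $\pi$ on the positions. Define the *shadow fee* $\hat f$ as $\pi(R)$ for a buyer and $\Lambda-\pi(C)$ for a seller. Complementary slackness gives three properties:

- Winners post at least $\hat f$, and pending losers post at most $\hat f$.
- The function $\pi$ agrees at neighboring positions between which $h>0$.
- We have $\Lambda=0$ unless the block is full.

The shadow fees of any compatible pair sum to at most $\Lambda$, with equality for matched pairs of winners. Let $\mathcal X$ be the set of winners. For any fee vector $f'$ and any set $\mathcal X'$ made of at most $A$ compatible pairs, it follows that
$$\sum_{\mathcal X'}f'-\sum_{\mathcal X}f'\ \le\ \sum_{\mathcal X'\setminus\mathcal X}(f'-\hat f)-\sum_{\mathcal X\setminus\mathcal X'}(f'-\hat f). \tag{4}$$

Suppose a winner lowers its fee but keeps it above $\max\{\hat f,0\}$. By (4), every optimal set still contains it, so $\mathcal X$ stays uniquely optimal. Vanishing regret therefore forces every winner to pay $\max\{\hat f,0\}+o(1)$.

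On a compact subinterval of a cell, $\pi$ is constant for large $N$. This constant and $\Lambda$ are bounded, because fees are bounded. Pass to a diagonal subsequence along which they converge for every cell. Write $g=\lim\Lambda$, and let $\pi_0$ be the limit of $\pi$ on a given cell. Winning buyers and sellers in that cell pay, in the limit,
$$p/2=\max\{\pi_0,0\},\qquad q/2=\max\{g-\pi_0,0\}. \tag{5}$$

When a loser changes its fee, every new optimal set differs from $\mathcal X$ in at most four traders. To see this, decompose the difference of the two circulations into simple cycles that follow the signs of that difference. A cycle avoiding the deviator's arc strictly loses revenue, by uniqueness of $\mathcal X$. Removing it would improve the new solution. So there is at most one cycle, and it visits the source and the sink at most once each.

A losing buyer in a compact part of the cell can outbid a winning buyer of that cell by $\epsilon$. Exchanging the two is feasible, so the deviator is then selected. At position $t$, it earns $(\bar m(t)-p)/2+o(1)$. Any winner can instead withdraw and earn zero. Almost everywhere on the cell, we obtain
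$$b=\begin{cases}1&\text{if }\bar m>p,\\0&\text{if }\bar m<p,\end{cases}\qquad\qquad s=\begin{cases}1&\text{if }\bar r>q,\\0&\text{if }\bar r<q.\end{cases}\tag{6}$$

*Step 3: The shape of a cell.* Translate the cell to $(0,\ell)$. If $p=0$, then $b=1$ throughout and $H$ cannot become positive. Hence $p>0$, and likewise $q>0$. By mirror symmetry, assume $q\le p$. Put
$$x=\inf\{t:\bar m(t)\ge p\},\qquad y=\inf\{t:\bar r(t)\le q\}.$$
We have $x\ge p$, and $x<\ell$ because $H$ must return to zero. On $(0,x)$ we have $b=0$ and $\bar r'=-1$. Since $H$ becomes positive, (6) forces $\bar r>q$ near $0$. Thus $0<y<\ell$, and $s=1$ on $(0,y)$. There are two cases.

- If $y\le x$, then $s=0$ on $(y,x)$. So $H(x)=y$, $p=x-y/2$, and $\bar r(x)=q-(x-y)$.
- If $y>x$, then $H(x)=x=2p$. On $(x,y)$ we have $H\ge2p$, so $\bar m'\ge1-\bar m/(2p)$ and hence $\bar m>p$. Thus $b=1$ and $H=2p$ there, and $\bar r(y)=q$.

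In both cases, at $t_0=\max\{x,y\}$ we have
$$\bar m\ge p,\qquad \bar r\le q,\qquad \bar r=H/2-(p-q).$$

Consider the maximal interval starting at $t_0$ on which $\bar r<H$. There $\bar r$ strictly decreases by (3), so $s=0$. Then $\bar m$ strictly increases, so $b=1$. By (3), the quantity $H(\bar r-H/2)$ is now constant, equal to $-H(t_0)(p-q)\le0$. Hence $\bar r\le H/2$, and the interval extends to $\ell$. Letting $t\to\ell$ shows that the constant is zero.

Therefore $p=q$. By (5), both equal $g$, which is the same for all cells, and $\pi_0=g/2$. Let $\nu=y$ be the cell's trading volume. Its winning sellers fill $(0,\nu)$ and its winning buyers fill $(e,e+\nu)$, where
$$e=x=g+\min\{g,\nu/2\}. \tag{7}$$
The cell has length $\nu+e$ and contributes $\nu e$ to $\int H$.

*Step 4: Counting cells.* Since $g>0$, the block is full for large $N$, and there are finitely many cells.

On an interval where $H=0$, only $o(N)$ pairs cross the endpoints, and the pairs inside have total gap $o(N)$. So the winners there have total surplus $o(N)$. Each pair pays at least $\Lambda$, and each winner has payoff at least $-o(1)$. The interval therefore contains only $o(N)$ winners.

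With $k$ cells, we thus have $\sum\nu_i=a$ and $\sum e_i\le1-a$. By (7),
$$kg+\min\{g,a/2\}\le1-a\le a.$$
Hence $g\le a/2$ and $(k+1)g\le1-a$. The limit efficiency is $4\sum\nu_ie_i\le8ag$.

If one cell covers $(0,1)$, then $e=2g=1-a$, and the efficiency is $4a(1-a)$. In every other case, it suffices to prove
$$g\le\frac{\kappa(1-a)}{2\kappa+1}. \tag{8}$$
For $k\ge2$, this follows from $3g\le1-a$. For $k=1$, the uncovered length is $1-a-2g$. So it remains to show that an uncovered end has length at least $g/\kappa$.

*Step 5: An uncovered end cannot be short.* By mirror symmetry, suppose the only cell starts at $z\in(0,g/\kappa)$. Choose $t_1$ slightly above $z$, so that $t_1<g/\kappa$ and $\bar r(t_1)>g$. Let $\pi_1=g/2+o(1)$ be the value of $\pi$ around $t_1$.

A buyer at or below $t_1$ posts at most $\kappa t_1/2$, which is less than $\pi_1$ by a fixed amount. Its shadow fee is at least $\pi_1$, so it does not win. Consequently, $h>0$ from any winning seller below $t_1$ up to $t_1$, and $\pi=\pi_1$ at such sellers. We may therefore replace $\pi$ by $\min\{\pi,\pi_1\}$. All three dual properties are preserved, and so is (4).

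Let a losing seller below $z$ outbid a winning seller near $t_1$ by $\epsilon$. It can replace that seller, so it is selected. Its fee is $g/2+o(1)$, which exceeds its shadow fee by only $o(1)$. By (4), no new optimal set contains a buyer at or below $t_1$.

The deviator is therefore still open at $t_1$ in the scan of Lemma 1. That scan treats all open sellers alike, so the deviator's expected gap is at least $\bar r(t_1)-o(1)$. It gains at least $(\bar r(t_1)-g)/2-o(1)$, contradicting vanishing regret. This proves (8).

*Step 6: Attaining the limits.* Let either $g=(1-a)/2$ or $0<g<\kappa(1-a)/(2\kappa+1)$. We apply Proposition 1 with $i=1$ and $p=q=g$.

In the first case, take the top $A$ buyers and no guards. In the second case, choose $j$ so that $v\to a+2g$ and a seller separates $R_{j+A-1}$ from $R_{j+A}$. This is possible because every fixed interval eventually contains both buyers and sellers. Take as guards the sellers in
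$$\big(v,\ R_N-(g+2(N+1)\epsilon)/\kappa\big].$$
This interval has positive limiting length, and these guards' fees are $\kappa$-conservative. Every buyer above $v$ has a guard below it within $g/\kappa+o(1)$.

In both cases, $x\to2g$ and $y\to a\ge2g$, and $h\ge1$ on $[u,v)$ for large $N$. Choose the rivals near $1.5g$ and $v-1.5g$. Since $g\le1/4\le d$ and $g<a$, condition (W2) holds. Winners and rivals have best surplus at least $0.75g-o(1)$, so their fees are conservative too.

The convergence in Step 1 applies to these winners. It gives $\bar m(t)=t/2$ up to $2g$, and (3) gives $\bar m\ge g$ afterwards. Near the ends of the window, use $m(t)\le t$ and the fact that $m$ increases beyond $y$. With the mirror argument, (W1) and (W3) hold for a margin $\gamma=-o(1)$.

Proposition 1 now gives an asymptotic equilibrium with limit efficiency $8ag$. These values cover the isolated point and the interior of the stated interval. A diagonal choice of $g$ gives the two endpoints. ∎

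**Proof of Corollary 2.** Take any subsequence as in the proof of Theorem 2. If there is no cell, welfare is $o(N)$. Revenue is then $o(N)$ too, because every winner has payoff at least $-o(1)$.

Otherwise, all but $o(N)$ winners pay $g/2+o(1)$, so revenue$/N\to g/2$. By Step 4 and (8), either $g=1/4$ and the efficiency tends to 1, or $g\le1/6$. The revenue hypothesis leaves only the first possibility. Taking $g\to1/6$ in Step 6 gives revenue$/N\to1/12$ with efficiency $2/3$, so the constant is sharp. ∎
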